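# What a Fair Encoder Can Hide from a Mini-Batch Rényi Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi minimization learns a fair representation by playing an encoder against an adversary that estimates the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation. The adversary standardizes its outputs on each batch of size $b$, so the penalty that is actually optimized differs from the HGR coefficient. We determine what this penalty measures and how much dependence an encoder can hide from it. For every distribution and every batch size, it equals, up to universal constants, the maximal covariance over transformations with unit second moment that are bounded by $\sqrt b$. The largest hidden dependence converges, as $b$ grows, to a tail coefficient $\tau$ of the features and the sensitive attribute. This coefficient is also the exact level of fairness that a large penalty weight can guarantee over all regression tasks, whatever the batch size. For Gaussian data with correlation $r$ we have $\tau=0$, but the hidden dependence decays only as $b^{-(1-r^2)/(2+2r^2)}$, times a logarithmic factor that we identify.

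## 1 Introduction

A representation learned for a prediction task can carry information about a sensitive attribute such as age. A common remedy is to penalize a measure of dependence between the two. The HGR coefficient suits this purpose, because it applies to continuous and multidimensional variables and vanishes only under independence.

Grari, El Hajouji, Lamprier and Detyniecki [1] train an encoder against two networks, $f$ and $g$, which transform the representation $Z$ and the sensitive attribute $S$. They prove that the resulting HGR estimator is consistent for a fixed pair of variables as the sample grows. Their training algorithm departs from this setting in two ways. It standardizes $f$ and $g$ on each mini-batch and back-propagates through the batch mean and variance, so its gradients are those of the *expected batch correlation*. Moreover, the pair $(Z,S)$ is not fixed. The encoder chooses it, and is not charged for dependence that the adversary misses.

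We therefore ask: **how much HGR dependence can an encoder hide from an unrestricted adversary that standardizes on batches of size $b$?**

We give three answers.

- We characterize the batch penalty up to universal constants, with no assumption on the distribution (Theorem 1). As a by-product, we obtain a single-letter formula, up to constants, for the strong mixing coefficient of $b$ independent pairs.
- We show that the largest hidden dependence converges to a tail coefficient $\tau$ (Theorem 2). We find its exact order for discrete attributes and for Gaussian data (Propositions 1 and 2).
- We show that optimal encoders do use this freedom. There is a single regression task for which every global minimizer has HGR at least $\tau$, at every batch size and penalty weight. No larger constant is possible (Theorem 3).

## 2 Related Work

HGR penalties were introduced in fair learning in [2, 3, 4] and extended to representations in [1]. Lowy et al. [5] point out that fairness penalties are often incompatible with stochastic optimization. They use a different divergence that admits unbiased stochastic gradients.

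A second group of works studies the bias of correlation objectives on mini-batches. Wang et al. [6] bound the batch error in deep canonical correlation analysis for well-conditioned covariances. Yan et al. [7] prove an $O(1/b)$ gradient bias for the Pearson correlation, at a fixed parameter and under moment assumptions. Dai et al. [8] give a related expansion for Barlow Twins. These estimates are not uniform over transformations and encoders, as a min-max game requires. We show that the uniform error is never $O(1/b)$ unless the features are independent of $S$, and that it need not vanish at all. Treating an expected batch loss as an object in its own right follows Fatras et al. [9]. Rare events are known to limit the measurement of mutual information [10].

A third group concerns dependence coefficients.

- The tensorization of HGR is due to Csáki and Fischer and to Witsenhausen [11, 12]. The strong mixing coefficient is subadditive over independent pairs [12], and Drach et al. [13] give dimension-free upper bounds for quantized maximal correlations. Our Theorem 1 is two-sided for every number of pairs.
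- Bradley [14] relates strong mixing to maximal correlation outside small sets. Alon et al. [15] use Grothendieck's inequality for a similar purpose in graphs. Corollary 1 is of this type, with the exceptional mass set by the batch size.
- The coefficient $\tau$ is a form of the tail norm from the spectral theory of Markov operators [16, 17]. What is new here is its role in adversarial training.

## 3 Problem Statement

Let $X$, $S$ and $Y$ be the features, the sensitive attribute and the target. All variables take values in standard Borel spaces. A *representation* is any $Z$ that is conditionally independent of $(S,Y)$ given $X$, so encoders may be randomized. To isolate the effect of batching, we replace networks by arbitrary measurable functions and draw batches i.i.d. from the population. Throughout, $b\ge2$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. For random vectors, $\operatorname{Cov}(F,G)=E\langle F-EF,G-EG\rangle$. Recall that
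$$\mathrm{HGR}(U,V)=\sup\{\operatorname{Cov}(f(U),g(V)):\ \|f\|,\|g\|\le1\}.$$

### 3.1 Metrics for Dependence on a Batch

Let $(U_i,V_i)_{i\le b}$ be independent copies of $(U,V)$. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{z\in\mathbb R^b:\sum z_i=0\}$, and put
$$x_f=b^{-1/2}\,\Pi\,(f(U_i))_{i\le b},\qquad y_g=b^{-1/2}\,\Pi\,(g(V_i))_{i\le b},\qquad \Phi_\epsilon(z)=\frac{z}{\sqrt{|z|^2+\epsilon}} .$$
Then $|x_f|^2$ is the batch variance of $f$. The adversary's objective in Algorithm 1 of [1], with its stabilizer $\epsilon>0$, is exactly $\langle\Phi_\epsilon(x_f),\Phi_\epsilon(y_g)\rangle$.

**Definition 3.1 (batch HGR).**
$$\mathrm{HGR}_b(U,V)=\sup_{f,g}E\langle\Phi_\epsilon(x_f),\Phi_\epsilon(y_g)\rangle .$$

Rescaling $f$ and $g$ shows that this value does not depend on $\epsilon>0$. We write $\mathrm{HGR}^0_b$ for the version with $\epsilon=0$ and $\Phi_0(0)=0$. Dominated convergence gives $\mathrm{HGR}_b^0\le \mathrm{HGR}_b$. Neither quantity increases when $U$ or $V$ is replaced by a function of itself.

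**Definition 3.2 (truncated correlation).** With $\|f\|_{(b)}=\max(\|f\|,\ \|f\|_\infty/\sqrt b)$, let
$$R_b(U,V)=\sup\{\operatorname{Cov}(f(U),g(V)):\ \|f\|_{(b)},\|g\|_{(b)}\le1\}.$$

We also consider adversaries that process each side of the batch in an arbitrary way:
$$A_b(U,V)=\sup_{|F|,|G|\le1}\operatorname{Cov}\big(F(U_1,\dots,U_b),\,G(V_1,\dots,V_b)\big),$$
where $F$ and $G$ are real-valued. This is four times the strong mixing coefficient between the two sides of the batch.

### 3.2 Metrics for Dependence on Rare Events

**Definition 3.3 (tail coefficient).** Let $\theta(\delta)$ be the supremum of $E[f(X)g(S)]$ over $\|f\|,\|g\|\le1$ with $P(f\ne0)\le\delta$ and $P(g\neq0)\le\delta$. We set
$$\tau=\lim_{\delta\to0}\theta(\delta).$$

We have $\tau=0$ if $S$ takes finitely many values. We have $\tau=1$ if some atomless function of $S$ can be computed from $X$. This is the case for a continuous attribute that is one of the features, or for a continuous color that can be read from an image.

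For quantitative statements, write $Tg=E[g(S)\mid X]$ and define the *profile*
$$\tau_X(\delta)^2=\sup\big\{E[a(X)(Tg)^2]:\ 0\le a\le1,\ Ea\le\delta,\ Eg=0,\ \|g\|\le1\big\}.$$
The profile $\tau_S$ is defined by exchanging $X$ and $S$. Both are nondecreasing and at most 1.

## 4 Theoretical Properties

Proofs are given in the Appendix. We write $K<1.8$ for the real Grothendieck constant.

### 4.1 What the batch adversary measures

For a bounded vector-valued $F(U_1,\dots,U_b)$, let $D_i=E[F\mid U_{\le i}]-E[F\mid U_{<i}]$. Let $d_i$ be the essential supremum of $|D_i|$ over $U_i$, with $U_{<i}$ fixed. Put
$$Q(F)^2=\sum_{i}E|D_i|^2+\frac1b\sum_i Ed_i^2,$$
and define $Q$ in the same way for functions of $V_1,\dots,V_b$. The first lemma controls any function of the batch.

**Lemma 1 (covariance).** *For bounded $F(U_1,\dots,U_b)$ and $G(V_1,\dots,V_b)$ with values in $\mathbb R^d$,*
$$|\operatorname{Cov}(F,G)|\le K R_b\,Q(F)Q(G).\tag{1}$$
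*When $d=1$, $K$ can be replaced by 1. For square-integrable $F$ and $G$, we also have the classical bound*
$$|\operatorname{Cov}(F,G)|\le \mathrm{HGR}(U,V)\,\|F\|\,\|G\|.\tag{2}$$

The second lemma shows that standardization preserves a fixed fraction of $R_b$, however small $R_b$ is.

**Lemma 2 (linearization).** *Let $\Phi:\mathcal H\to\mathcal H$ be $C^1$, with $\|D\Phi(z)-I\|_{\rm op}\le L|z|^2$ for some $L>0$. Let $t^2=3/(400L)$. Then*
$$\sup_{\|f\|_{(b)},\|g\|_{(b)}\le1}\operatorname{Cov}\big(\Phi(tx_f),\Phi(ty_g)\big)\ge t^2R_b/5 .$$

Together they identify the batch penalty.

**Theorem 1.** *For every pair $(U,V)$ and every $b\ge 2$, we have $\mathrm{HGR}_b\le\mathrm{HGR}$ and*
$$\frac{R_b}{1000}\ \le\ \mathrm{HGR}_b\ \le\ KA_b\ \le\ 9R_b .$$
*If $U$ and $V$ are atomless, then also $\mathrm{HGR}^0_b\ge cR_b$ for a universal $c>0$.*

We have not optimized the constants. The last assertion shows that, for continuous variables, the result does not depend on the stabilizer.

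The theorem has three immediate consequences. First, $\mathrm{HGR}_b$ vanishes exactly under independence, already for $b=2$. Second, no other way of mapping each side of the batch into a Euclidean unit ball improves on standardization by more than a constant factor. Third, for $n\ge b$ we have $\|f\|_{(b)}\le\sqrt{n/b}\,\|f\|_{(n)}$, and therefore
$$\mathrm{HGR}_n\le 9000\,\frac nb\,\mathrm{HGR}_b .\tag{3}$$

The batch penalty also gives a guarantee of HGR type once a fraction $1/b$ of the population is set aside on each side.

**Corollary 1.** *There are sets $A$ and $B$, with $P(U\in A)\le 1/b$ and $P(V\in B)\le1/b$, such that all square-integrable $f$ and $g$ vanishing on $A$ and $B$ respectively satisfy*
$$|\operatorname{Cov}(f(U),g(V))|\le 4R_b\,\|f\|\,\|g\|\le4000\,\mathrm{HGR}_b\,\|f\|\,\|g\|.$$

### 4.2 What an encoder can hide

**Definition 4.1 (hidden dependence).** With the supremum taken over all representations,
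$$\Delta_b=\sup_Z\ \big[\mathrm{HGR}(Z,S)-\mathrm{HGR}_b(Z,S)\big].$$

We again use two lemmas. One relates the profiles to $\tau$. The other bounds the loss due to standardization, without assuming higher moments.

**Lemma 3 (profiles).** *Both $\tau_X(\delta)$ and $\tau_S(\delta)$ decrease to $\tau$ as $\delta\downarrow0$.*

**Lemma 4 (standardization).** *Let $\rho=\mathrm{HGR}(U,V)$. Suppose that $f$ and $g$ have mean 0 and variance 1, with $E[g\mid U]=\rho f$ and $E[f\mid V]=\rho g$. Then*
$$\rho-\mathrm{HGR}^0_b(U,V)\le9\rho\,\big(\kappa_b(f)+\kappa_b(g)\big),\qquad \kappa_b(f)=E\big[f^2\min(1,f^2/b)\big].$$

Applied to finite quantizations, Lemma 4 gives $\mathrm{HGR}_b\to\mathrm{HGR}$ for each fixed pair. The next theorem describes what happens when the encoder chooses the pair.

**Theorem 2.** *For every distribution of $(X,S)$:*

1. *$\Delta_b\ge\tau$ for all $b$, and $\lim_{b\to\infty}\Delta_b=\tau$.*
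2. *There is a sequence $\omega_b\to0$ such that every representation satisfies*
$$\mathrm{HGR}(Z,S)\le\max\big(\tau,\mathrm{HGR}_b(Z,S)\big)+\omega_b .$$
3. *For all $b$,*
$$\frac14\tau_X(1/b)\le\Delta_b\le\frac9b\int_0^b\big(\tau_X(1/v)+\tau_S(1/v)\big)\,dv .$$

*The same statements hold with $\mathrm{HGR}_b^0$ in place of $\mathrm{HGR}_b$. If $X$ is atomless, they also hold when only deterministic scalar encoders are allowed.*

Thus the batch adversary is consistent uniformly over encoders if and only if $\tau=0$. Since scalar encoders suffice, this also applies to a penalty placed on the prediction, as in [2]. Combining the theorem with (3) shows exactly what a small batch penalty certifies.

**Corollary 2.** *For every fixed $b\ge2$,*
$$\lim_{\eta\downarrow0}\ \sup\{\mathrm{HGR}(Z,S):\ \mathrm{HGR}_b(Z,S)\le\eta\}=\tau .$$

## 5 Consequences for the Training Method

An encoder that can hide dependence might have no incentive to do so. We therefore turn to the training objective. For $EY^2<\infty$ and $\lambda>0$, consider
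$$\min_{Z,\ \widehat Y=\phi(Z)}\ E(Y-\widehat Y)^2+\lambda\,\mathrm{HGR}_b(Z,S).\tag{4}$$
With the exact HGR penalty in (4), any model that does as well as the best constant predictor would satisfy $\mathrm{HGR}(Z,S)\le\operatorname{Var}(Y)/\lambda$. Raising $\lambda$ would then enforce any desired level of fairness.

The batch penalty behaves differently, because changing the model on an event of probability $p$ changes the penalty by at most $2bp$.

**Lemma 5 (minimizers).** *Problem (4) has a minimizer. Every minimizer satisfies*
$$|\widehat Y-E[Y\mid X]|\le\sqrt{2\lambda b}\quad\text{almost surely.}$$

**Theorem 3.** *For every distribution of $(X,S)$:*

1. *For every square-integrable target, every $b$, and any minimizers $Z_\lambda$ of (4),*
$$\limsup_{\lambda\to\infty}\mathrm{HGR}(Z_\lambda,S)\le\tau .$$
2. *There is one square-integrable target $Y=m(X)$ such that, for all $b\ge 2$ and all $\lambda>0$, every minimizer of (4) satisfies*
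$$\mathrm{HGR}(Z,S)\ge\mathrm{HGR}(\widehat Y,S)\ge\tau .$$

Raising $\lambda$ therefore drives the HGR of the minimizers to zero, for every regression task, exactly when $\tau=0$.

## 6 Synthetic Scenarios

We work out three scenarios analytically.

### 6.1 Discrete attribute

**Proposition 1.** *For every distribution, $\Delta_b\ge\mathrm{HGR}(X,S)/(4\sqrt b)$. If $S$ takes finitely many values, each with probability at least $p$, then $\Delta_b\le36/\sqrt{pb}$.*

Discrete attributes thus attain $b^{-1/2}$, which is the best possible rate for dependent data.

### 6.2 Gaussian data

**Proposition 2.** *Let $X\in\mathbb R^d$ and $S\in\mathbb R$ be jointly Gaussian, with multiple correlation coefficient $r\in(0,1)$. Then*
$$\Delta_b\asymp b^{-\frac{1-r^2}{2(1+r^2)}}\ (\log b)^{-\frac{r^2}{2(1+r^2)}},$$
*with constants depending only on $r$. For affine encoders, the gap $\mathrm{HGR}-\mathrm{HGR}_b$ is at most $54/b$.*

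For $r=0.9$, the power of $b$ is about $-0.05$. As an illustration, let $W$ be the standardized linear predictor of $S$ and take $Z=e^{2.34W}\mathbf 1_{W>4.3}$. Then $\mathrm{HGR}(Z,S)>0.42$. At $b=2048$, the largest batch size used in [1], the adversary detects less than 14% of this dependence.

### 6.3 Long-tailed attribute

The target in Theorem 3 is constructed for the purpose. The same failure occurs in a simple model.

**Proposition 3.** *Let $S$ be real and square-integrable, with $P(S>s+c)/P(S>s)\to1$ as $s\to\infty$ for every $c$. Suppose that $E[Y\mid X]-S$ is bounded. Then every minimizer of (4), for every $b$ and $\lambda$, has $\mathrm{HGR}(\widehat Y,S)=1$.*

The hypothesis on $S$ holds, for instance, for a lognormal income.

## 7 Conclusion

A Rényi adversary that standardizes on batches measures a maximal correlation truncated at height $\sqrt b$. The dependence that it misses is carried by rare events. The tail coefficient $\tau$ is exactly the level below which neither a larger batch nor a larger penalty weight can guarantee to bring the HGR coefficient.

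Our results concern population objectives, unrestricted functions and global minimizers, and the targets in Theorem 3(2) and Proposition 3 are unbounded. We do not claim that gradient training of a particular network finds these encoders. The best constants in Theorem 1 remain open.

## 8 Broader Impact

A small adversarial loss is easily read as evidence that a model is fair. By Corollary 1, this reading is justified up to constants outside groups of relative size $1/b$. Within such groups, the representation may reveal the sensitive attribute completely. Audits that concern small groups should therefore not rely on the training penalty.

## 9 Appendix: Proofs

We use Grothendieck's inequality with Krivine's bound $K<1.783$ (see [18]). It states that for every finite real matrix $M$ and all vectors $u_i,v_j$ in the unit ball of a Hilbert space,
$$\Big|\sum_{i,j} M_{ij}\langle u_i,v_j\rangle\Big|\le K\max_{s_i,t_j\in\{\pm1\}}\sum_{i,j} M_{ij}s_it_j .$$

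We also use that $E\Phi_\epsilon(x_f)=0$ for every $\epsilon\ge0$. This holds because the coordinates of this bounded vector are exchangeable and sum to zero.

### 9.1 What the batch adversary measures

**Proof of Lemma 1.** We first show that bounded vector-valued $f$ and $g$ satisfy
$$|\operatorname{Cov}(f(U),g(V))|\le KR_b\|f\|_{(b)}\|g\|_{(b)}.\tag{5}$$
This is an instance of Krivine's lattice form of Grothendieck's inequality [18], and we include the argument. By uniform approximation, assume that $f$ and $g$ take values $f_i$ and $g_j$ on the events of finite partitions $(B_i)$ and $(C_j)$. Set
$$M_{ij}=|f_i||g_j|\big(P(B_i\cap C_j)-P(B_i)P(C_j)\big).$$
For signs $s_i,t_j$, the sum $\sum M_{ij}s_it_j$ is the covariance of two real functions with moduli $|f|$ and $|g|$. It is thus at most $R_b\|f\|_{(b)}\|g\|_{(b)}$. Grothendieck's inequality for the vectors $f_i/|f_i|$ and $g_j/|g_j|$, with $0/0=0$, gives (5). For real functions, (5) holds without $K$ by definition.

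Let $D_i$ and $D_i'$ be the martingale differences of $F$ and $G$. Since the pairs are independent, both are martingale differences for the filtration $\mathcal F_i=\sigma(U_{\le i},V_{\le i})$. Hence $\operatorname{Cov}(F,G)=\sum_iE\langle D_i,D'_i\rangle$.

Given $\mathcal F_{i-1}$, $D_i$ is a centered function of $U_i$ and $D'_i$ is a centered function of $V_i$. By (5), $|E[\langle D_i,D_i'\rangle\mid\mathcal F_{i-1}]|$ is at most
$$KR_b\Big(E[|D_i|^2\mid\mathcal F_{i-1}]+\frac{d_i^2}b\Big)^{1/2}\Big(E[|D'_i|^2\mid\mathcal F_{i-1}]+\frac{d_i'^2}b\Big)^{1/2}.$$
Taking expectations, summing and applying Cauchy–Schwarz gives (1). Using the definition of HGR coordinatewise in place of (5) gives (2). ∎

**Proof of Lemma 2.** Fix $f$ with $\|f\|_{(b)}\le1$ and write $x=x_f$. The martingale differences of $x$ are $b^{-1/2}(f(U_i)-Ef)\Pi\mathbf e_i$, where $\mathbf e_i$ is the $i$-th basis vector. So $\sum E|D_i|^2\le1$ and $d_i^2\le(1+b^{-1/2})^2\le3$, which gives $Q(x)\le2$.

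Let $h(z)=\Phi(tz)/t-z$, so that $\|Dh(z)\|_{\rm op}\le Lt^2|z|^2$. Obtain $x'$ from $x$ by replacing $U_i$ with an independent copy $U_i'$. On the segment from $x$ to $x'$,
$$|z|^2\le W_i:=1+\frac1b\sum_{j\ne i}f(U_j)^2 .$$
The variable $W_i$ is independent of $(U_i,U_i')$. Also $EW_i\le2$ and $\operatorname{Var}W_i\le Ef^4/b\le1$, so $EW_i^2\le5$.

The $i$-th martingale difference of $h(x)$ equals $E[h(x)-h(x')\mid U_{\le i}]$. Its length is at most
$$Lt^2\ E[W_i\mid U_{<i}]\cdot E\big[\,b^{-1/2}|f(U_i)-f(U_i')|\ \big|\ U_i\big].$$
The last factor has mean square at most $2/b$, and its square is bounded by 3. Thus $Q(h(x))^2\le5L^2t^4(2+3)$, that is, $Q(h(x))\le5Lt^2$.

The same bounds hold for $y=y_g$. We have $\operatorname{Cov}(x,y)=(1-1/b)\operatorname{Cov}(f,g)$. Expanding and applying (1) to the three other terms gives
$$t^{-2}\operatorname{Cov}(\Phi(tx),\Phi(ty))\ge(1-1/b)\operatorname{Cov}(f,g)-KR_b\,(20Lt^2+25L^2t^4).$$
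For $Lt^2=3/400$, the subtracted term is at most $0.3R_b$. The supremum of the first term is at least $R_b/2$. ∎

**Proof of Theorem 1.** The vectors $\Phi_\epsilon(x_f)$ and $\Phi_\epsilon(y_g)$ are centered and lie in the unit ball. So (2) gives $\mathrm{HGR}_b\le\mathrm{HGR}$. Grothendieck's inequality, after approximation by simple functions, gives $\mathrm{HGR}_b\le KA_b$.

If $F$ is real and $|F|\le1$, then $d_i\le2$ and $Q(F)^2\le5$. Hence $A_b\le5R_b$ by (1).

The eigenvalues of $D\Phi_1(z)$ lie between $(1+|z|^2)^{-3/2}$ and 1. So Lemma 2 applies to $\Phi_1$ with $L=3/2$ and $t^2=1/200$. Since $tx_f=x_{tf}$, it gives $\mathrm{HGR}_b\ge R_b/1000$.

*The case $\epsilon=0$.* We let noise play the role of the stabilizer. Put $n=b-1$, let $\gamma\sim\mathcal N(0,I/b)$ on $\mathcal H$, and set $\Psi(z)=E|\gamma+z|$. This function is smooth and radial, with $\nabla\Psi(z)=E\Phi_0(\gamma+z)$. Gaussian integration by parts gives $D^2\Psi(0)=c_bI$, where $c_b=(b/n)E|\gamma|\ge\sqrt{2/\pi}$.

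The fourth derivative of $\Psi$, as a multilinear form, is bounded uniformly in $z$ and $b$. For $n\le4$, this follows by placing three derivatives on the Gaussian density. For $n\ge5$, the fourth derivative of $|z|$ has norm at most $C|z|^{-3}$ with $C$ universal, and Anderson's inequality gives
$$E|\gamma+z|^{-3}\le\big(E|\gamma|^{-4}\big)^{3/4}=\Big(\frac{b^2}{(n-2)(n-4)}\Big)^{3/4}\le12^{3/4}.$$

Since $D^3\Psi(0)=0$, Lemma 2 applies to $\nabla\Psi/c_b$ with a universal $L$. The vector $\nabla\Psi(tx_f)$ is centered, again by exchangeability. Therefore $\operatorname{Cov}(\nabla\Psi(tx_f),\nabla\Psi(ty_g))$ is the expected sample correlation of $b$ copies of
$$\big(\xi+tf(U),\ \xi'+tg(V)\big),\tag{6}$$
where $\xi,\xi'$ are standard normal and independent of each other and of $(U,V)$. Its supremum is at least $cR_b$.

It remains to remove the noise. Since $U$ is atomless, there are functions $\xi_k(U)$ forming an i.i.d. standard normal sequence. For bounded $w$, the variables $w(\xi_k)-Ew(\xi_k)$ are orthogonal, so they tend weakly to zero in $L^2$. Hence, for any fixed random vector $\zeta$, the pair $(\xi_k(U),\zeta)$ converges in law to an independent pair.

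Applying this to $U$ and then to $V$ shows that the law of (6) is a weak limit of laws of pairs $(\tilde f(U),\tilde g(V))$. The sample correlation is bounded, and it is almost surely continuous under the limit law. So its expectation converges, and $\mathrm{HGR}_b^0\ge cR_b$. ∎

**Proof of Corollary 1.** By Zorn's lemma, choose a maximal family of pairs $(f_j,g_j)$ of bounded functions such that:

- $\|f_j\|=\|g_j\|>0$ and $\operatorname{Cov}(f_j,g_j)>4R_b\|f_j\|^2$ for each $j$;
- $\sum f_j^2\le2b$ and $\sum g_j^2\le2b$ almost surely, for every finite subfamily.

For a nonempty finite subfamily with $M=\sum\|f_j\|^2$, inequality (5) gives $4R_bM<2R_b\max(M,2)$. This forces $M<1$. The family is therefore countable, and $\sum_j\|f_j\|^2\le1$.

Let $A=\{\sum f_j^2>b\}$ and $B=\{\sum g_j^2>b\}$. Both have probability at most $1/b$.

Suppose that $f$ and $g$ vanish on these sets and violate the first inequality of the corollary. After truncation, a change of sign and rescaling, they satisfy the first condition above and are bounded by $\sqrt b$. Every pair $(sf,sg)$ with $0<s\le1$ is then compatible with the family, and one of these pairs is not in it. This contradicts maximality. The second inequality follows from Theorem 1. ∎

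### 9.2 What an encoder can hide

**Proof of Lemma 3.** If $f$ and $g$ are admissible for $\theta(\delta)$, then $|Ef|,|Eg|\le\sqrt\delta$. Thus
$$E[fg]=E[f\,T(g-Eg)]+Ef\,Eg\le\tau_X(\delta)+\delta ,$$
and $\tau\le\tau_X(0+)$.

Conversely, let $a$ and $g$ be admissible for $\tau_X(\delta)$. For $M\ge1$, put $A=\{|Tg|>M^2\}$ and $B=\{|g|>M\}$, so that $P(A)\le M^{-4}$ and $P(B)\le M^{-2}$. Then
$$\|\sqrt a\,Tg\|\le M^2\sqrt\delta+\|\mathbf 1_AT(g\mathbf 1_{B^c})\|+\|\mathbf 1_AT(g\mathbf 1_B)\|\le M^2\sqrt\delta+\frac1M+\theta(M^{-2}).$$
Let $\delta\to0$ and then $M\to\infty$. The statement for $\tau_S$ follows because $\theta$ is symmetric in $X$ and $S$. ∎

**Proof of Lemma 4.** Write $x=x_f$, $y=y_g$, $F=\Phi_0(x)$ and $G=\Phi_0(y)$. All four vectors are centered. Consider the quadratic form
$$q(F,G)=\tfrac\rho2\big(\|F\|^2+\|G\|^2\big)-E\langle F,G\rangle .$$
We have $E[y\mid U_{\le b}]=\rho x$ and $E[x\mid V_{\le b}]=\rho y$. Expanding therefore gives $q(F,G)=q(F-x,G-y)$. By (2), this is at most $\rho(\|F-x\|^2+\|G-y\|^2)$.

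Moreover, $\|F\|^2=1-P(x=0)$ and $\|F-x\|^2=E(1-|x|)^2-P(x=0)$, and likewise for $G$. It follows that
$$\rho-E\langle F,G\rangle\le\rho\,\big(E(1-|x|)^2+E(1-|y|)^2\big).$$

It remains to prove $E(1-|x|)^2\le9\kappa$, where $\kappa=\kappa_b(f)$. Put $f_1=f\mathbf 1_{f^2\le b}$ and $s=E(f-f_1)^2$. Since $b\ge 2$,
$$\kappa=s+\frac{Ef_1^4}b\ge s+\frac{(1-s)^2}b\ge\frac1b .$$
Let $w$ and $w_1$ be the batch root mean squares of $f$ and $f_1$, and let $\bar f$ be the batch mean of $f$. Then
$$E(1-w_1)^2\le E(1-w_1^2)^2\le s^2+Ef_1^4/b\le\kappa,$$
$$E(w-w_1)^2\le s\le\kappa,\qquad E(w-|x|)^2\le E\bar f^{\,2}=1/b\le\kappa .$$
The triangle inequality completes the proof. ∎

**Proof of Theorem 2.** We prove the lower bounds on the gap for $\mathrm{HGR}_b$ and the upper bounds for $\mathrm{HGR}^0_b$. This covers both versions.

*Lower bounds.* Let $a$ and $g$ be admissible for $\tau_X(\delta)$. Given $X$, let $Z=Tg$ with probability $a(X)$ and $Z=0$ otherwise. Then $E[Zg]=EZ^2=E[a(Tg)^2]$, so $\mathrm{HGR}(Z,S)\ge\|\sqrt a\,Tg\|$.

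The standardized vector of any $f(Z)$ vanishes unless some $Z_i\ne0$, which has probability at most $b\delta$. By (2),
$$\mathrm{HGR}_b(Z,S)\le\sqrt{b\delta}\ \mathrm{HGR}(Z,S).\tag{7}$$
Hence $\Delta_b\ge(1-\sqrt{b\delta})\,\tau_X(\delta)$ for $\delta\le1/b$. Letting $\delta\to0$ gives $\Delta_b\ge\tau$.

Replacing $a$ by $a/4$ shows that $\tau_X(\delta/4)\ge\tau_X(\delta)/2$. So the choice $\delta=1/(4b)$ gives $\Delta_b\ge\tau_X(1/b)/4$.

If $X$ is atomless, we may take $a$ to be the indicator of a set of probability $\delta$ on which $(Tg)^2$ is largest. The encoder is then deterministic.

*Reduction to finite pairs.* Call $(U,V)$ a *finite pair* if $U$ is a finite-valued representation, $V$ is a finite-valued function of $S$, and $\rho=\mathrm{HGR}(U,V)>0$. Simple functions are dense in $L^2$, so $\mathrm{HGR}(Z,S)$ is the supremum of HGR over finite quantizations of $(Z,S)$. Quantization does not increase $\mathrm{HGR}_b^0$. It thus suffices to bound the gap for finite pairs. For these, the singular value decomposition provides $f$ and $g$ as in Lemma 4.

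Let $A\in\sigma(U)$ and $B\in\sigma(V)$ have probability at most $\delta$. For centered $h(V)$ and $k(U)$,
$$\|\mathbf 1_AE[h\mid U]\|\le\tau_X(\delta)\|h\|,\qquad\|\mathbf 1_BE[k\mid V]\|\le\tau_S(\delta)\|k\|.\tag{8}$$
For the first inequality, use $E[h\mid U]=E[Th\mid U]$, Jensen's inequality, and $a=P(A\mid X)$. For the second, use $E[k\mid S]=E[\,E[k\mid X]\mid S]$, Jensen's inequality, and $\|E[k\mid X]\|\le\|k\|$.

*Upper bound in part 3.* Take $A=\{f^2>v\}$ and $h=g$ in (8). This gives $\rho\|f\mathbf 1_A\|\le\tau_X(1/v)$. Since $\|f\mathbf 1_A\|\le1$,
$$\rho\,\kappa_b(f)=\frac1b\int_0^b\rho\,E[f^2\mathbf 1_{f^2>v}]\,dv\le\frac1b\int_0^b\tau_X(1/v)\,dv .$$
The same holds for $g$ with $\tau_S$, and Lemma 4 gives the bound.

*Parts 2 and 1.* If $\tau=1$, take $\omega_b=0$. Otherwise fix $\rho_0>\tau$. Let $u(M)$ be the supremum of
$$\max\big(\|f\mathbf 1_{|f|>M}\|,\ \|g\mathbf 1_{|g|>M}\|\big)$$
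over all finite pairs with $\rho\ge\rho_0$, with $\sup\emptyset=0$. The function $u$ is nonincreasing. We claim that $u(\infty)=0$.

Write $g$ as the sum of the centered versions of $g\mathbf 1_{|g|\le M}$ and $g\mathbf 1_{|g|>M}$. The first is bounded by $2M$, and the second has norm at most $u(M)$. For $A=\{|f|>N\}$, (8) gives
$$\rho\|f\mathbf 1_A\|=\|\mathbf 1_AE[g\mid U]\|\le 2M/N+\tau_X(N^{-2})\,u(M).$$
Together with the symmetric inequality, this yields
$$\rho_0\,u(N)\le2M/N+\max\big(\tau_X(N^{-2}),\tau_S(N^{-2})\big)\,u(M).$$
Let $N\to\infty$ and then $M\to\infty$. By Lemma 3, $\rho_0u(\infty)\le\tau u(\infty)$, which proves the claim.

Now $\kappa_b(f)$ and $\kappa_b(g)$ are at most $M^2/b+u(M)^2$ for every $M$. By Lemma 4, the gap tends to zero uniformly over representations with $\mathrm{HGR}(Z,S)>\rho_0$. For all other representations, $\mathrm{HGR}(Z,S)-\tau\le\rho_0-\tau$. Since $\rho_0>\tau$ is arbitrary, part 2 follows. It implies $\Delta_b\le\tau+\omega_b$, which completes part 1. ∎

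**Proof of Corollary 2.** The encoders in (7) show that the supremum is at least $\tau$ for each $\eta>0$. By (3) and Theorem 2, it is at most $\max(\tau,9000\,n\eta/b)+\omega_n$ for every $n\ge b$. Let $\eta\to0$ and then $n\to\infty$. ∎

### 9.3 Consequences for the training method

**Proof of Lemma 5.** Replacing $Z$ by $\widehat Y$ does not increase (4). So take a minimizing sequence of the form $Z=\widehat Y_n$. It is bounded in $L^2$. Give the space of $X$ a Polish topology. Along a subsequence, $(X,\widehat Y_n)$ converges in law to some $(X,\widehat Y)$, and this limit defines an encoder.

The law of $X$ is fixed, so approximation in $L^1$ shows that $E[k(X)h(\widehat Y_n)]\to E[k(X)h(\widehat Y)]$ for all bounded measurable $k$ and bounded continuous $h$. By conditional independence, $(\widehat Y_n,Y)$ and $(\widehat Y_n,g(S))$ converge in law, for every measurable $g$.

The risk is therefore lower semicontinuous along the sequence. Since $\Phi_\epsilon$ is bounded and continuous, the expected batch objective converges for every continuous $f$ and measurable $g$. Continuous $f$ suffice in Definition 3.1 by Lusin's theorem. So $\mathrm{HGR}_b$ is also lower semicontinuous, and $\widehat Y$ is a minimizer.

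Now take any minimizer. Put $m=E[Y\mid X]$ and $C=\{(\widehat Y-m)^2>2\lambda b\}$. Consider the model whose representation and prediction equal $m$ on $C$ and $\widehat Y$ elsewhere. Its risk is smaller by $E[(\widehat Y-m)^2\mathbf 1_C]$.

A batch meets $C$ with probability at most $bP(C)$, and the batch objective lies in $[-1,1]$. So the penalty term increases by at most $2\lambda bP(C)$. If $P(C)>0$, the new model is strictly better, which is a contradiction. ∎

**Proof of Theorem 3.** Comparison with the best constant predictor gives $\mathrm{HGR}_b(Z_\lambda,S)\le\operatorname{Var}(Y)/\lambda$. Part 1 follows from Corollary 2.

For part 2, assume $\tau>0$, since otherwise there is nothing to prove. Set $u_0=1$. Given $u_{n-1}$, put $\ell_n=4^nu_{n-1}$ and $\delta_n=(n\ell_n)^{-2}$. Choose $f$ and $g_n$ admissible for $\theta(\delta_n)$, with $E[fg_n]\ge\tau-1/n$.

The part of $f$ where $|f|<\ell_n$ has norm at most $\ell_n\sqrt{\delta_n}=1/n$. Choose $u_n\ge\ell_n$ so that the part where $|f|>u_n$ also has norm at most $1/n$. Then $f_n=f\mathbf 1_{\ell_n\le|f|\le u_n}$ satisfies
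$$\|f_n\|\le1,\qquad E[f_ng_n]\ge\tau-3/n,$$
and $|Eg_n|\le\sqrt{\delta_n}\to0$.

Let $C_n=\{f_n\ne0\}$, so that $P(C_n)\le\ell_n^{-2}$. The sets $B_n=C_n\setminus\bigcup_{k>n}C_k$ are disjoint, and
$$\|f_n-f_n\mathbf 1_{B_n}\|\le u_n\sum_{k>n}\ell_k^{-1}\le4^{-n}.$$
Define the square-integrable target
$$Y=m(X)=\sum_{n\ge1}2^{-n}f_n\mathbf 1_{B_n}.$$
On $B_n$, we have $|m|\in I_n=[2^{-n}\ell_n,\,2^{-n}u_n]$. The left endpoint of $I_n$ is at least $2^n$. The left endpoint of $I_{n+1}$ is $2^{2n+1}$ times the right endpoint of $I_n$. So $I_n$ is at distance at least $2^{n-1}$ from $0$ and from every other $I_k$.

Fix $b$, $\lambda$ and a minimizer, and let $c=\sqrt{2\lambda b}$. When $2^{n-1}>2c$, Lemma 5 gives
$$B_n=\{\operatorname{dist}(|\widehat Y|,I_n)\le c\}\quad\text{almost surely}.$$
Thus $h_n=2^n\widehat Y\mathbf 1_{B_n}$ is a function of $\widehat Y$. By Lemma 5 again,
$$\|h_n-f_n\|\le 2^nc/\ell_n+4^{-n}\to0 .$$
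Hence $\|h_n\|\le1+o(1)$ and $\operatorname{Cov}(h_n,g_n)\ge\tau-o(1)$. This proves $\mathrm{HGR}(\widehat Y,S)\ge\tau$. ∎

### 9.4 Synthetic scenarios

**Proof of Proposition 1.** Taking $a\equiv\delta$ gives $\tau_X(\delta)\ge\sqrt\delta\,\mathrm{HGR}(X,S)$ for $\delta\le1$. In the finite case, every function of $S$ with norm at most 1 is bounded by $p^{-1/2}$. So both profiles are at most $\sqrt{\delta/p}$. Apply Theorem 2(3). ∎

**Proof of Proposition 2.** Standardize $S$ and put $W=E[S\mid X]/r$. Then $(W,S)$ is a standard Gaussian pair with correlation $r$, and $X$ is independent of $S$ given $W$. Conditioning on $W$ shows that the profiles of $(X,S)$ equal those of $(W,S)$. By symmetry, $\tau_X=\tau_S$.

Put $\beta=r^2/(1+r^2)<1/2$. For $\delta\le1/2$, define $t$ by $P(|W|>t)=\delta$.

The density of $\mathcal N(rw,1-r^2)$ with respect to $\mathcal N(0,1)$ has squared norm $(1-r^4)^{-1/2}e^{\beta w^2}$. By Cauchy–Schwarz, this bounds $Tg(w)^2$ whenever $\|g\|\le1$. The bound increases with $|w|$, so
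$$\tau_X(\delta)^2\le(1-r^4)^{-1/2}E\big[e^{\beta W^2}\mathbf 1_{|W|>t}\big]\asymp\delta e^{\beta t^2}.$$

For the reverse bound, let $g_\nu(s)=e^{\nu s-\nu^2}$. It has norm 1 and mean at most 1, and
$$Tg_\nu(w)=e^{\nu rw-\nu^2(1+r^2)/2}.$$
With $\nu=rt/(1+r^2)$, we get $T(g_\nu-Eg_\nu)\ge e^{\beta t^2/2}-1$ on $\{W>t\}$. Since $t$ is bounded away from zero,
$$\tau_X(\delta)^2\ge\tfrac\delta2\big(e^{\beta t^2/2}-1\big)^2\asymp\delta e^{\beta t^2}.$$
Using $\delta\asymp e^{-t^2/2}/t$ and $t^2\asymp\log(1/\delta)$, we obtain
$$\tau_X(\delta)\asymp\delta^{1/2-\beta}\big(\log(1/\delta)\big)^{-\beta/2}.$$
As $1/2-\beta<1$, both sides of Theorem 2(3) have order $b^{-(1/2-\beta)}(\log b)^{-\beta/2}$, as claimed.

For an affine encoder, $(Z,S)$ is Gaussian. If the pair is dependent, its maximal correlation functions are affine, by the classical Gebelein–Lancaster theorem. They satisfy $\kappa_b\le3/b$, so Lemma 4 gives the bound $54/b$. ∎

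For the illustration in Section 6.2, take $r=0.9$, $\nu=2.6$ and $t=4.3$. Then $Z$ is a multiple of $\mathbf 1_{W>t}Tg_\nu$, whose squared norm is
$$e^{-\nu^2(1-r^2)}P(W>t-2\nu r)>0.179 .$$
Also $p=P(W>t)<8.6\times10^{-6}$. Testing against $g_\nu$ gives $\mathrm{HGR}(Z,S)\ge\sqrt{0.179}-\sqrt p\,Eg_\nu>0.42$. The argument for (7) applies with $\sqrt{2048\,p}<0.14$.

**Proof of Proposition 3.** By Lemma 5, $|\widehat Y-S|\le c$ almost surely for some constant $c$. Hence
$$\{S>s+c\}\subset\{\widehat Y>s\}\subset\{S>s-c\}.$$
The symmetric difference of $\{\widehat Y>s\}$ and $\{S>s\}$ therefore has probability $o(P(S>s))$. The correlation of their indicators tends to 1 as $s\to\infty$. ∎
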